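# Detection of Sparse and Low-Rank Gene–Gene Interactions in Two Genome Scans

Claude

*Autonomous unpublished manuscript*

**Summary.** An exhaustive search for interactions among $p$ loci examines order $p^2$ pairs, and the usual shortcut assumes that interacting loci have main effects. We show that a low-rank condition can replace this assumption. We consider a quantitative trait with bounded fourth moment and homoscedastic errors. The genotypes are additively coded and form an unknown Markov chain whose probabilities are bounded away from zero. If the interaction matrix has $q$ nonzero pairs and rank $r$, then two scans of $n$ genomes estimate it, with high probability, with squared error $O(\sqrt{qr\log p/n})$ and no false pairs. The cost is $O(np+n^{5/2})$ operations. For bounded rank, any fixed accuracy is therefore reached with order $q\log p$ individuals, as in an exhaustive search. For $r\le q\le n\le p^{1/5}$, we prove that the rate is minimax optimal among procedures whose number of scans times memory is at most $p^{1/3}$ bits. The same rate is attained for sparse and low-rank interactions of any fixed order, in time linear in $p$. For pairwise networks of bounded rank with few hubs and many partners, a refinement can need polynomially fewer individuals than there are interactions.

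**Key words:** Gene–gene interactions; Heredity; Linkage disequilibrium; Low rank; Minimax rate; Multistage screening; Sparsity.

## 1. Introduction

In a genome-wide study, one pass through the genotype file is routine, but a search for gene–gene interactions (G×G) over all pairs of loci is a major computation. Let $Y$ be a quantitative trait and $g\in\{0,1,2\}^p$ the genotypes. We observe $n$ independent copies of $(Y,g)$ from

$$
Y=f(g)+\varepsilon,\qquad f(g)=\gamma+\sum_j\xi_jg_j+\sum_{j<k}\eta_{jk}g_jg_k . \tag{1}
$$

Most methods for this model have one of two drawbacks. (i) Exhaustive methods, such as the Lasso on all pairs, need only order $q\log p$ individuals to estimate $q$ interactions, but take order $np^2$ operations. (ii) Multistage methods can run in time linear in $p$, but rely on *heredity*, the assumption that interacting loci have detectable main effects (Wu et al., 2010; Hao and Zhang, 2014).

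To address (i), Valiant (2015) and Thanei, Meinshausen, and Shah (2018) gave subquadratic searches, which remain superlinear in $p$ for weak pairs. Yang, Shen, and Sanghavi (2019) state a nearly linear running time when the $p\times p$ sample gradient has bounded Frobenius norm. In (1) with fixed noise variance, that norm is of order $p/\sqrt n$ even at the true parameter.

To address (ii), one can use the fact that an interacting locus changes the variance of the trait (Paré et al., 2010; Jiang and Liu, 2014). Andoni et al. (2014) used the squared response in a similar way to learn polynomials, and Brown et al. (2014) followed a variance scan by a search for partner loci. The closest theory is that of Fan et al. (2016), who prove sure screening when *every* interacting locus has a variance effect much larger than $n^{-1/2}$. With $q$ equal interactions, this can require $n\gg q^2$.

Hung et al. (2016) proposed that $\eta$, viewed as a symmetric matrix with zero diagonal, is both sparse and of low rank. For $q,r\ge1$, we write their condition as $\eta\in\mathcal S(q,r)$, where

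$$
\mathcal S(q,r)=\{\eta:\ \text{at most }q\text{ pairs are nonzero, and }\operatorname{rank}(\eta+D)\le r\text{ for some diagonal }D\}. \tag{2}
$$

Their motivation was statistical efficiency, and their genome-wide procedure still starts with a main-effect screen and a scan of all pairs.

The aim of this work is to show that (2) itself makes a fast search possible, and to determine its price. The key observation is that all the interactions in (2) involve a set of at most $2\sqrt{qr}$ loci. A variance scan need only find the influential ones among these. A second scan, against randomly weighted rank-one scores, finds their partners. For $2\le r\le q$, with $q$ at most a small power of $p$, the resulting worst-case sample sizes for a small fixed error are as follows.

| Access to the genotypes | Necessary and sufficient order of $n$ |
|---|---|
| One scan, limited memory | $q^2\log p$ |
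| Two or more scans, limited product of scans and memory | $qr\log p$ |
| Unrestricted | $q\log p$ |

These results hold under conditions (C1)–(C2) below, with the resource limits of Section 4. They require no heredity, no incoherence of $\eta$, and no lower bound on its entries or eigenvalues. To our knowledge, this dependence of the cost of screening on the rank is new.

We use the following notation. Put $\tau=\sqrt{(\log p)/n}$. For a matrix $B$, $B_h$ is a row, $B_{HK}$ is a submatrix, and $\|B\|_F$ is the Frobenius norm. For a vector, $\|\cdot\|$ is the Euclidean norm, and for a random variable, $\|\cdot\|_m$ is the $L^m$ norm. Positive constants $c,C$ may change from line to line. They depend only on the fixed quantities $\delta$, $\alpha$, and $d$ introduced below. The interaction order is $d=2$ except in Section 5.2.

Section 2 develops the estimators and the structure of (2). Section 3 presents the screening procedure, and Section 4 proves its optimality. Extensions are given in Section 5 and a discussion in Section 6. Proofs are in the Appendices.

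## 2. Inference for the Sparse and Low-Rank Model

### 2.1. *Model Specification and Estimation*

We assume the following.

**(C1)** $g_1,\dots,g_p$ is a Markov chain, possibly inhomogeneous. Its initial and transition probabilities are unknown, but are at least a known $\delta\in(0,1/4]$.

**(C2)** $E(\varepsilon\mid g)=0$, $\operatorname{var}(\varepsilon\mid g)$ does not depend on $g$, and $EY^4\le1$.

Condition (C1) allows linkage disequilibrium and does not require Hardy–Weinberg equilibrium. The moment bound fixes the scale of the trait. The main effects are otherwise arbitrary and need not be sparse.

Every function $\phi$ on $\{0,1,2\}^p$ is a unique polynomial of degree at most two in each coordinate. For a multiset $T$ of loci, let $\partial_T\phi$ be the corresponding partial derivative, and write $\partial_T\phi(g')=\sum_g\mathsf D_T(g',g)\phi(g)$. With $P$ the probability mass function of the genotypes, define

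$$
w_T(g)=\sum_{g'}\mathsf D_T(g',g)\frac{P(g')}{P(g)} . \tag{3}
$$

These are discrete versions of the score functions in Stein's identity (Janzamin, Sedghi, and Anandkumar, 2014).

**Lemma 1.** *Assume (C1), and let $T$ range over multisets of size at most $d$.*

*(i) $E(w_T\phi)=E(\partial_T\phi)$ and $|w_T|\le C$. The function $w_T$ depends only on loci in or adjacent to $T$, and $w_{hj}=w_hw_j$ when $|h-j|\ge2$.*

*(ii) $\sum_T\{E(\partial_T\phi)\}^2\le C\,E\phi^2$ for every $\phi$.*

Since $f$ is linear in each genotype, $\partial_{jj}(f^2)=2(\partial_jf)^2$. Hence

$$
E(w_{jk}Y)=\eta_{jk},\qquad \tfrac12E(w_{jj}Y^2)=I_j:=E(\partial_jf)^2 . \tag{4}
$$

We call $I_j$ the *influence* of locus $j$. For independent Gaussian covariates, the analogue of the second identity is Proposition 1 of Fan et al. (2016).

Split the individuals into four nearly equal parts $\mathcal D_0,\dots,\mathcal D_3$. Obtain $\hat w_T$ by inserting in (3) the initial and transition frequencies from $\mathcal D_0$, replacing any that are undefined or below $\delta$ by $\delta$. Divide each remaining part into $b=\lceil C\log p\rceil$ nearly equal groups. Let $\mathbb M_i[\psi]$ be the median of the group means of $\psi$ in $\mathcal D_i$, rounded to a multiple of $\tau$. We estimate (4) by

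$$
\tilde\eta_{jk}=\mathbb M_1[\hat w_{jk}Y],\qquad \hat I_j=\tfrac12\mathbb M_1[\hat w_{jj}Y^2].
$$

Each estimate takes $O(n)$ operations. If $\tau$ exceeds a small constant, all our procedures simply return zero.

### 2.2. *Structural Properties*

Let $\nu(\eta)$ be the largest number of disjoint interacting pairs.

**Lemma 2.** *Suppose a matrix has rank at most $r$ and at most $q$ nonzero entries, of which $\nu$ lie in distinct rows and distinct columns. Then $\nu\le\sqrt{qr}$. Consequently, for $\eta\in\mathcal S(q,r)$, some set of $2\nu(\eta)\le2\sqrt{qr}$ loci meets every interacting pair.*

The first assertion is a known type of rank bound; see Golovnev, Regev, and Weinstein (2018). Here it implies that the interactions among loci of influence $O(\tau)$ have total squared size $O(\sqrt{qr}\,\tau)$.

It remains to find the partners of the influential loci, which we call *hubs*. The next inequality allows this to be done without testing each locus against each hub.

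**Lemma 3.** *For any matrix $B$, put $u^2=\max_j\sum_h\|B_h\|^2B_{hj}^2$. If $B^*$ has rank at most $r$ and at most $q$ nonzero entries, then*

$$
\|B\|_F^2\le5\sqrt{qr}\,u+3\|B-B^*\|_F^2 .
$$

## 3. Two-Scan Screening for G×G Effects

Let $\lambda=C_0\tau$, where $C_0$ is a sufficiently large constant.

> **Two-Scan Screening**
>
> **(S1) Variance scan.** Form the hub set $H=\{j:\hat I_j>2\lambda\}$.
>
> **(S2) Rank-one scan.** For each group $a$ of $\mathcal D_2$ and each $h\in H$, draw an independent uniform sign $\omega_{ah}$. For $j\notin H$, let $S_{aj}$ be the mean over group $a$ of
> $$Y\sum_{h\in H}\omega_{ah}\hat I_h^{1/2}\hat w_{hj}.$$
> Put $j$ in the partner set $R$ if $|S_{aj}|>2\lambda$ for at least one tenth of the groups.
>
> **(S3) Cleaning.** For distinct $h\in H$ and $j\in H\cup R$, set $\hat\eta_{hj}=\hat\eta_{jh}=\tilde\eta_{hj}\mathbf 1\{|\tilde\eta_{hj}|>2\lambda\}$. Set all other entries to zero.

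Apart from corrections for $h=j\pm1$, the sum in (S2) equals $\hat w_j\sum_h\omega_{ah}\hat I_h^{1/2}\hat w_h$. Each individual thus has one hub score, which is computed once, and each locus costs $O(n)$ operations. Step (S3) is carried out for a partner as soon as it is found. Each of our procedures stops and returns zero if it would exceed its stated time or memory.

**Theorem 1.** *Assume (1), (C1), and (C2). Two-scan screening takes $O(np+n^{5/2})$ arithmetic operations. With probability at least $1-1/p$, every reported pair has $\eta_{jk}\ne0$, and*

$$
\|\hat\eta-\eta\|_F^2\le C\inf_{q,r\ge1}\ \inf_{\eta^*\in\mathcal S(q,r)}
\left\{\|\eta-\eta^*\|_F^2+\sqrt{\frac{qr\log p}{n}}\right\}. \tag{5}
$$

We add two comments. First, the procedure uses neither $q$ nor $r$, and (5) allows condition (2) to hold only approximately. Hung et al. (2016) observed that a rank-one working model screens well when the true rank is larger. Our screen differs from their fitted model, but it gives a precise sense in which rank one is enough.

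Second, suppose that $\eta\in\mathcal S(q,r)$ has $q$ nonzero pairs, each of magnitude at least $c/\sqrt q$. Then the proportion of pairs missed is $O(\sqrt{qr}\,\tau)$. This tends to zero once $n\gg qr\log p$, although most of the interacting loci may have no detectable effect on either the mean or the variance of the trait.

## 4. Limits of Multistage Screening

Let $G_j\in\{0,1,2\}^n$ be the genotype column of locus $j$. A *$(t,M)$-scan procedure* reads $G_1,\dots,G_p$ in order, $t$ times, and retains $M\ge1$ bits between columns. It has free access to all trait values, to its position in the scans, and to a random seed. It may perform arbitrary computations, and it returns an estimate at the end.

Two-scan screening is such a procedure with $t=2$ and $M=O(n^{3/2})$. It need only retain the columns of the hubs and their neighbors, the most recent columns, and its reported estimates.

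We also consider a restriction that does not involve memory. An *$N$-query procedure* adaptively asks for $N\ge1$ expectations $E\psi(Y,g)$ with $|\psi|\le1$, and receives each with an arbitrary error of at most $\tau$.

**Theorem 2.** *Fix $\alpha\in(0,1)$. Let $p$ be sufficiently large in terms of $\alpha$, and let $1\le r\le q$. Suppose the genotypes are independent $\mathrm{Binomial}(2,1/2)$ variables and the errors are independent $N(0,1/9)$ variables.*

*(a) For every $(t,M)$-scan procedure with $q^3tM\le p^{1-\alpha}$, there is a model satisfying (C2), with $\eta\in\mathcal S(q,r)$, under which*

$$
\|\hat\eta-\eta\|_F^2\ge c\min\left\{1,\sqrt{\frac{qr\log p}{n}}\right\} \tag{6}
$$

*with probability at least $0.9$.*

*(b) If in addition $t=1$ and $r\ge2$, the right side of (6) can be replaced by $c\min\{1,q\tau\}$.*

*(c) The conclusion of (a) holds, for some admissible answers, for every $N$-query procedure with $nq^5N\le p^{2-\alpha}$.*

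For $r\le q\le n\le p^{1/5}$, Theorems 1 and 2 show that (6) is the minimax rate among procedures with $tM\le p^{1/3}$, including the logarithmic factor. If $n$ and $q$ are $p^{o(1)}$, even $p^{0.99}$ scans with memory polynomial in $n$ cannot improve on the rate of two scans.

The proofs of (a) and (b) use the information-complexity method (Bar-Yossef et al., 2004). Dagan and Shamir (2018) and Garg et al. (2026) give related bounds when individuals, rather than loci, are read in sequence. Part (c) uses the average-correlation method of Feldman et al. (2017).

**Remark 1.** The other rows of the table in Section 1 follow easily. Cleaning only within $H$ takes one scan and has error $O(q\tau)$, since at most $2q$ loci interact. Thresholding every $\tilde\eta_{jk}$ has error $O(q\tau^2)$.

The latter rate cannot be improved even at rank two, for $q\le\sqrt p$. Take the star models of Appendix C on $\exp(cq\log p)$ leaf sets whose pairwise symmetric differences have size at least $q/2$. Their Kullback–Leibler divergences are at most $nq\beta^2/\sigma^2$. Fano's inequality then gives the lower bound $c\min\{1,q\tau^2\}$, as in Raskutti, Wainwright, and Yu (2011).

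## 5. Extensions of Two-Scan Screening

### 5.1. *Fewer Individuals than Interactions*

By Remark 1, low rank does not improve the worst-case statistical rate over $\mathcal S(q,r)$ for $r\ge2$. It does help when a few hubs share many partners. In that case we estimate the relevant combinations of hubs from the squared residuals, in the spirit of principal Hessian directions (Li, 1992). Let $\lambda'=C_1\tau$, with $C_1$ large relative to $C_0$.

> **Rank-$r$ Two-Scan Screening**
>
> **(E1)** Run (S1), and compute $\hat\eta_{HH}$ as in (S3). With $\hat\mu,\hat\Sigma$ the sample means and covariances of the hubs in $\mathcal D_0$, put
> $$Y'=Y-\sum_{h<k;\ h,k\in H}\hat\eta_{hk}\{(g_h-\hat\mu_h)(g_k-\hat\mu_k)-\hat\Sigma_{hk}\}.$$
>
> **(E2)** For $h,k\in H$, compute
> $$\hat\Gamma_{hk}=\tfrac12\mathbb M_2[\hat w_{hk}Y'^2]-\mathbb M_2[\hat w_hY']\,\mathbb M_2[\hat w_kY'].$$
> Put $K=\{h\in H:\hat\Gamma_{hh}>2\lambda'\}$. Let $V$ contain the leading $\min(r,|K|)$ orthonormal eigenvectors of $\hat\Gamma_{KK}$.
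>
> **(E3)** For each $j\notin H$ and each column $v$ of $V$, compute
> $$\tilde A_{vj}=\mathbb M_3\Big[Y\sum_{h\in K}v_h\hat w_{hj}\Big]-\mathbb M_3\Big[\sum_{h\in K}v_h\hat w_h\Big]\mathbb M_3[Y\hat w_j].$$
> Set $\hat A_{vj}=\tilde A_{vj}\mathbf 1\{|\tilde A_{vj}|>2\lambda'\}$ and $\hat\eta_{KH^c}=V\hat A$. Complete $\hat\eta$ by symmetry and zeros.

**Theorem 3.** *Assume (1), (C1), and (C2), with $\eta\in\mathcal S(q,r)$. Suppose that $s$ loci take part in interactions, and put $\nu=\nu(\eta)$. The procedure above takes two scans and $O(rnp+n^2)$ arithmetic operations. With probability at least $1-1/p$,*

$$
\|\hat\eta-\eta\|_F^2\le C\left(\nu\sqrt{\frac{r\log p}{n}}+\frac{rs\log p}{n}\right). \tag{7}
$$

For example, let $\nu$ hubs interact with the same $\nu^2$ partners, all with equal effects. Then $r=2$ and $q=\nu^3$, and order $q^{2/3}\log p$ individuals suffice for any fixed accuracy. An estimator that reports at most $n$ pairs, as the Lasso does when its solution is unique, has squared error at least $(1-n/q)\|\eta\|_F^2$.

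More generally, if $r\ge2$ is bounded and $\nu^2\le s\le\sqrt p$, the required sample size is of order $s\log p$. By Remark 1, no method improves on this in the worst case. This is the kind of gain sought by Hung et al. (2016). In related measurement models, combinations of convex penalties do no better in order than the best single penalty (Oymak et al., 2015).

### 5.2. *Interactions of Higher Order*

Fix $d\ge2$, and let $f(g)=\sum_{|T|\le d}\beta_T\prod_{j\in T}g_j$, where $T$ ranges over sets. Replace (2) by the following condition.

**(C3)** At most $q$ coefficients with $|T|\ge2$ are nonzero. For each $2\le e\le d$, there is an array of order $e$ whose entry at distinct indices $(j_1,\dots,j_e)$ is $\beta_{\{j_1,\dots,j_e\}}$, and whose $p\times p^{e-1}$ unfolding has rank at most $r$.

We estimate the average effects $\theta_T=E(\partial_Tf)$. For $|T|=d$ they equal $\beta_T$. For independent loci they are the coefficients of the products of centered genotypes.

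Run (S1). In the second scan, let $\hat\theta_T$ be $\mathbb M_1[\hat w_TY]$ thresholded at $2\lambda$, for every $T$ with $2\le|T|\le d$ and at most one locus outside $H$. Set the other estimates to zero.

**Theorem 4.** *Under (C1)–(C3), this procedure takes two scans, $O(n^dp)$ arithmetic operations, and memory $M=O(n^2)$. With probability at least $1-1/p$, every reported set has $\theta_T\ne0$, and*

$$
\sum_{2\le|T|\le d}(\hat\theta_T-\theta_T)^2\le C\min\left\{1,\sqrt{\frac{qr\log p}{n}}\right\}.
$$

Thus neither the number of scans nor the exponent of $p$ grows with $d$. The class contains the pairwise models, so the lower bounds of Theorem 2 apply to it.

## 6. Discussion

The sparse and low-rank condition can take over the computational role of heredity. It forces the interactions to pass through few loci, and the product $qr$ determines how many individuals a screening procedure needs.

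The results have several limits. The rate (6) is slower than the exhaustive rate, so an all-pairs search remains valuable for very weak interactions. Theorem 2 concerns scans and queries, and does not bound the running time of arbitrary algorithms. Identity (4) uses additive coding and constant error variance, which excludes dominance interactions and general binary traits. The error bounds are relative to the scale of the trait, not of the noise. Finally, the constants deteriorate as $\delta$ decreases, as happens with rare variants or tight linkage, and we have not calibrated them on data.

## Appendix A. Preliminary Results

**Proof of Lemma 1.** The identity in (i) follows from (3) by exchanging sums. Only vectors $g'$ that agree with $g$ outside $T$ contribute. For these, $P(g')/P(g)$ is a product of at most $2d$ ratios of initial or transition probabilities involving $T$. This proves boundedness and locality. If $|h-j|\ge2$, no transition involves both loci, so the sum factorizes. Locality and factorization hold for $\hat w_T$ as well.

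For (ii), $E(w_Tw_U)=E(\partial_Uw_T)$ vanishes unless every locus of $U$ is in or adjacent to $T$. Each row of the Gram matrix of the $w_T$ therefore has at most $C$ nonzero entries, all bounded. Its operator norm is at most $C$, which gives (ii). ∎

Put $x=g-Eg$ and $\Sigma=\operatorname{cov}(g)$.

**Lemma 4.** *Assume (C1). If $a_j$ depends only on locus $j$ and its neighbors, and $B$ is symmetric, then*

$$
\Big\|\sum_j(a_j-Ea_j)\Big\|_4^2\le C\sum_j\|a_j\|_\infty^2,\qquad
\Big\|\sum_{j<k}B_{jk}(x_jx_k-\Sigma_{jk})\Big\|_4\le C\|B\|_F .
$$

**Proof.** Let $\Delta_l\phi=E(\phi\mid g_1,\dots,g_l)-E(\phi\mid g_1,\dots,g_{l-1})$. Burkholder's and Minkowski's inequalities give

$$
\|\phi-E\phi\|_4^2\le C\sum_l\|\Delta_l\phi\|_4^2 .
$$

Each transition contracts the oscillation of a function by at least the factor $\kappa=1-\delta$. Hence $|\Delta_la_j|\le C\|a_j\|_\infty\kappa^{|j-l|}$, and Young's convolution inequality gives the first bound.

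For $j<k$, the difference $\Delta_l(x_jx_k)$ is zero if $l>k$, and equals $x_j\Delta_lx_k$ if $j<l\le k$. If $l\le j$, it is at most $8\kappa^{k-l}$ in absolute value, because $x_jE(x_k\mid g_j)$ is a function of $g_j$ bounded by $4\kappa^{k-j}$. Applying the first bound to $\sum_{j<l}B_{jk}x_j$, we obtain

$$
\Big\|\Delta_l\sum_{j<k}B_{jk}x_jx_k\Big\|_4\le C\sum_{k\ge l}(1+k-l)\kappa^{k-l}\|B_k\| .
$$

Young's inequality completes the proof. ∎

Applied to linear functions, Lemmas 1(ii) and 4 show that the eigenvalues of $\Sigma$ lie in $[c,C]$. In model (1), $I_j=\{E(\partial_jf)\}^2+(\eta\Sigma\eta)_{jj}$. Since $Ef^2\le1$, Lemma 1(ii) gives

$$
\|\eta\|_F\le C,\qquad \|\eta_j\|^2\le CI_j,\qquad \sum_jI_j\le C. \tag{A.1}
$$

The same lemma gives $\sum_T\theta_T^2\le C$ for general $d$. All the upper bounds therefore hold for the zero estimate when $\tau\ge c$, and we assume $\tau<c$ in their proofs.

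*Accuracy of the estimates.* By Hoeffding's inequality, all one-locus and two-locus frequencies in $\mathcal D_0$ are within $C\tau$ of their expectations, except with probability $1/(2p)$. Every genotype has marginal probability at least $\delta$. The same accuracy therefore holds for the estimated transitions, means, and covariances, and

$$
\|\hat w_T-w_T\|_\infty\le C\tau . \tag{A.2}
$$

Suppose that $\psi$ is determined by earlier subsamples and $E\psi^2\le C$. By Chebyshev's inequality, each group mean is within $C\tau$ of $E\psi$ with probability at least $3/4$. By Hoeffding's inequality,

$$
|\mathbb M_i[\psi]-E\psi|\le C\tau \tag{A.3}
$$

except with probability $e^{-b/8}$. Each proof uses polynomially many in $p$ events with failure probability $e^{-cb}$. A large constant in $b$ makes the total failure probability at most $1/p$, and we work on the event that none fails.

By (4), (A.2), and (A.3), all the estimates $\hat I_j$, $\tilde\eta_{jk}$, and $\mathbb M_1[\hat w_TY]$ are then within $\lambda$ of their targets, if $C_0$ is large. In particular,

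$$
I_j\le3\lambda\quad(j\notin H),\qquad I_h>\lambda\ \text{ and }\ \tfrac12I_h\le\hat I_h\le2I_h\quad(h\in H). \tag{A.4}
$$

In model (1), this and (A.1) give $|H|\le C/\tau$.

Finally, if $|\tilde a-a|\le\lambda$ and $\hat a=\tilde a\mathbf 1\{|\tilde a|>2\lambda\}$, then

$$
|\hat a-a|\le\min(|a|,3\lambda),\qquad \hat a\ne0\ \Longrightarrow\ |a|>\lambda . \tag{A.5}
$$

## Appendix B. Proofs of Lemmas 2 and 3 and Theorem 1

**Proof of Lemma 2.** Take the $\nu\times\nu$ submatrix with the given entries on its diagonal, and let $d_l$ be the number of nonzero entries in its row $l$. Order the indices uniformly at random. Keep $l$ if it precedes every other index at which row $l$ is nonzero. The kept indices form a triangular submatrix with nonzero diagonal, so there are at most $r$ of them. Their expected number is $\sum_l1/d_l\ge\nu^2/q$.

For the second assertion, take a maximum family of disjoint interacting pairs $(h_l,j_l)$. The submatrix with rows $h_l$ and columns $j_l$ avoids the diagonal of $\eta$. It has rank at most $r$ and at most $q$ nonzero entries, so $\nu(\eta)\le\sqrt{qr}$. By maximality, the loci in these pairs meet every interacting pair. ∎

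**Proof of Lemma 3.** If $u=0$, then $B=0$. Otherwise put $z=u\sqrt{q/r}$, and let $d_j$ be the number of nonzero entries in column $j$ of $B^*$. Write $B=B^{(0)}+B^{(1)}+B^{(2)}$, where:

- $B^{(0)}$ holds the entries outside the support of $B^*$;
- $B^{(1)}$ holds the entries in the support with $\|B_h\|^2d_j\ge z$;
- $B^{(2)}$ holds the remaining entries.

First,

$$
\|B^{(1)}\|_F^2\le\sum_j\frac{d_j}{z}\sum_h\|B_h\|^2B_{hj}^2\le\frac{qu^2}{z}.
$$

Next, for any vector $v$, the Cauchy–Schwarz inequality in each row gives

$$
\|B^{(2)}v\|^2\le\sum_jv_j^2\sum_{h:\,B^{(2)}_{hj}\ne0}\|B_h\|^2\le z\|v\|^2 .
$$

The trace norm of $B^*$ is at most $\sqrt r\|B^*\|_F$, so $\langle B^*,B^{(2)}\rangle\le\sqrt{rz}\,\|B^*\|_F$.

Put $X=\|B\|_F$, $e=\|B-B^*\|_F$, and $y^2=rz=qu^2/z=\sqrt{qr}\,u$. Then

$$
X^2=\|B^{(1)}\|_F^2+\langle B^*,B^{(2)}\rangle+\langle B-B^*,B^{(0)}+B^{(2)}\rangle\le y^2+y(X+e)+eX .
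$$

Since $2X(y+e)\le X^2+(y+e)^2$, it follows that $X^2\le3y^2+4ye+e^2\le5y^2+3e^2$. ∎

**Proof of Theorem 1.** *The partner set.* Condition on $\mathcal D_0$ and $\mathcal D_1$. For $j\notin H$, put

$$
U_j=\sum_{h\in H}\hat I_h\eta_{hj}^2,\qquad Z_{aj}=\sum_{h\in H}\omega_{ah}\hat I_h^{1/2}\eta_{hj}.
$$

By (4) and (A.2), a group mean of $Y\hat w_{hj}$ estimates $\eta_{hj}$ with mean squared error at most $C\tau^2$. Averaging over the signs removes the cross terms, so

$$
E(S_{aj}-Z_{aj})^2\le C\tau^2\sum_{h\in H}\hat I_h\le C\tau^2 .
$$

The last constant does not depend on $C_0$, by (A.1) and (A.4). For large $C_0$, we thus have $|S_{aj}-Z_{aj}|\le\lambda$ with probability at least $0.99$.

Now $EZ_{aj}^2=U_j$ and $EZ_{aj}^4\le3U_j^2$. The Paley–Zygmund inequality gives $P(Z_{aj}^2\ge U_j/4)\ge3/16$. Together with Chebyshev's inequality, this yields

$$
P(|S_{aj}|>2\lambda)\ge0.17\ \text{ if }U_j>36\lambda^2,\qquad
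P(|S_{aj}|>2\lambda)\le0.02\ \text{ if }U_j\le\lambda^2/100 .
$$

The groups are independent. By Hoeffding's inequality, except with probability $pe^{-cb}$,

$$
U_j\le36\lambda^2\quad\text{for }j\in O:=(H\cup R)^c,\qquad U_j>\lambda^2/100\quad\text{for }j\in R. \tag{B.1}
$$

*Cost.* By (A.1) and (A.4), $\sum_jU_j\le C$, so $|R|\le C/\tau^2$. The two scans take $O(np)$ operations. Cleaning takes $O\{n|H|(|H|+|R|)\}=O(n^{5/2})$. By (A.1) and (A.5), at most $C/\tau^2$ pairs are reported, and none is false. Storing them takes $O(n\log n)$ bits, and storing the required columns takes $O(n/\tau)=O(n^{3/2})$ bits.

*Error.* Fix $\eta^*\in\mathcal S(q,r)$ and put $e=\|\eta-\eta^*\|_F$. By (A.5), $\|\hat\eta-\eta\|_F\le\|\eta\|_F\le C$, so we may assume $\sqrt{qr}\,\tau\le1$. There are three kinds of pairs.

The pairs examined in (S3) contribute at most $e^2+18q\lambda^2\le e^2+C\sqrt{qr}\,\tau$, by (A.5).

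For pairs with neither locus in $H$, let $\mathcal C$ be the set given by Lemma 2 for $\eta^*$. Since $\eta^*$ vanishes on pairs that avoid $\mathcal C$, (A.1) and (A.4) give

$$
\|\eta_{H^cH^c}\|_F^2\le e^2+2\sum_{j\in\mathcal C\setminus H}\|\eta_j\|^2\le e^2+C\nu(\eta^*)\tau\le e^2+C\sqrt{qr}\,\tau . \tag{B.2}
$$

The remaining pairs form $B=\eta_{HO}$ and its transpose. We have $\|B_h\|^2\le C\hat I_h$, so (B.1) shows that $u\le C\tau$ in Lemma 3. The matrix $\eta^*_{HO}$ avoids the diagonal, so it has rank at most $r$ and at most $q$ nonzero entries. Hence $\|B\|_F^2\le C\sqrt{qr}\,\tau+3e^2$. Adding the three contributions proves (5). ∎

## Appendix C. Proof of Theorem 2

*Step 1: The models.* Put $\sigma=1/3$. In this appendix let $x_j=\sqrt2(g_j-1)$, which is distributed as the sum of two independent signs divided by $\sqrt2$.

For (a) and (c), let $m\ge2$ be the largest integer with $r\binom m2\le q$, and put $s=rm$. Then $\sqrt{qr}\le s\le2q$. For (b), put $s=q$. In all cases let

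$$
v=\min\{\sqrt{\alpha/22}\,\tau,\ 1/(8s)\},\qquad L=\lfloor(p-1)/s\rfloor\ge p/(2s).
$$

Divide the first $sL$ loci into $s$ consecutive segments of length $L$. Choose a locus $J_l$ uniformly from segment $l$, independently over $l$.

For (a) and (c), partition the segments into $r$ fixed groups of size $m$. Let $f$ be $\beta$ times the sum of $x_{J_l}x_{J_{l'}}$ over pairs in the same group, where $(m-1)\beta^2=v\sigma^2$. After its diagonal is filled in, the interaction matrix has rank $r$.

For (b), use the star $f=\beta x_p\sum_lx_{J_l}$ with $\beta^2=v\sigma^2$. Its interaction matrix has rank two.

In both cases $Ef^2\le\sigma^2/8$. Bonami's inequality for quadratic polynomials in independent signs gives $\|f\|_4\le3\|f\|_2$, so (C2) holds. Write $\eta^J$ for the interaction matrix and $P_J$ for the law of the data. The norm of $\eta^J$ does not depend on $J$, and

$$
\|\eta^J\|_F^2\ge4\sigma^2sv\ge c\min(1,s\tau).
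$$

Call an estimate *successful* if $\|\hat\eta-\eta^J\|_F^2<\|\eta^J\|_F^2/2$. If $J$ and $J'$ differ in every coordinate, their matrices have disjoint supports, and no estimate succeeds for both. An estimate independent of $J$ therefore succeeds with probability at most $s/L=o(1)$.

It suffices to show that the success probability of the procedure, averaged over $J$, tends to zero. For this we may fix its random seed.

*Step 2: One locus carries little information.* Fix $j=J_l$ and write $f=f_0+x_jW$, where $f_0$ and $W$ do not involve $x_j$. Changing the signs of all the other $x_k$ fixes $f_0$ and negates $W$. Thus $Y$ has the same density $\rho_1$ given $x_j=\sqrt2$ and given $x_j=-\sqrt2$. Let $\rho_0$ be its density given $x_j=0$.

The chi-square divergence of $\frac12N(\mu,1)+\frac12N(-\mu,1)$ from $N(0,1)$ is $\cosh(\mu^2)-1$. The variable $W/\sigma$ is a weighted sum of signs with variance $v\le1/8$, so its even moments are at most those of $N(0,v)$. Joint convexity of the divergence gives

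$$
\chi^2(\rho_1\|\rho_0)\le E\cosh(2W^2/\sigma^2)-1\le\sum_{i\ge1}\binom{4i}{2i}v^{2i}\le22v^2 .
$$

The marginal density of $Y$ is $\bar\rho=(\rho_0+\rho_1)/2\ge\rho_0/2$. The divergence of the law of $(Y,x_j)$ from the product of its marginals is therefore

$$
\int\frac{(\rho_1-\rho_0)^2}{4\bar\rho}\le11v^2\le\frac{\alpha\tau^2}{2}. \tag{C.1}
$$

*Step 3: Scans cannot combine the loci.* In case (a), attach the trailing loci to the last segment and let $Z$ be empty. In case (b), let $Z$ consist of the trailing columns, including $G_p$. Let $\Pi$ record the memory at the end of each segment in each scan. It has at most $stM$ bits. The estimate is a function of $(\mathbf Y,\Pi,Z)$, where $\mathbf Y$ is the trait vector.

Let $Q$ be the law under which $\mathbf Y$ has its marginal distribution but is independent of all genotypes. This law does not depend on $J$. Given $\mathbf Y$, the event $\{\Pi=\pi\}$ is an intersection of events, one for each segment: each segment must transform its recorded incoming states into its recorded outgoing states. Under $Q$, the segments are thus independent given $(\mathbf Y,\Pi)$.

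Put $X_l=G_{J_l}$, and define

$$
\phi_l(u;\mathbf y,\pi)=\frac{Q(X_l=u\mid\mathbf y,\pi)}{Q(X_l=u)}.
$$

Given $(\mathbf Y,X,Z)$, the other columns have the same law under $P_J$ and $Q$. Bayes' formula gives

$$
P_J(\pi\mid\mathbf Y,X,Z)=Q(\pi\mid\mathbf Y)\prod_l\phi_l(X_l;\mathbf Y,\pi).
$$

Let $\tilde P_J$ draw $(\mathbf Y,X,Z)$ from $P_J$, and then draw $\Pi$ from $Q(\cdot\mid\mathbf Y)$. Under $\tilde P_J$, the law of $(\mathbf Y,\Pi,Z)$ does not depend on $J$. The total variation distance between the two laws of $(\mathbf Y,X,Z,\Pi)$ is

$$
\mathrm{TV}_J=E_{\tilde P_J}\Big(1-\prod_l\phi_l\Big)_+\le\sum_lE_{\tilde P_J}(1-\phi_l)_+ .
$$

Let $E_0$ denote expectation when $(\mathbf Y,\Pi)$ is drawn from $Q$ and $X_l$ is an independent column. By (C.1), the density of $(\mathbf Y,X_l,\Pi)$ under $\tilde P_J$, relative to this law, has second moment at most $(1+\alpha\tau^2/2)^n\le p^{\alpha/2}$. Also, $(1-\phi)_+^2\le2(\phi\log\phi-\phi+1)$ for $\phi\ge0$. Hence

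$$
E_0(1-\phi_l)_+^2\le2\iota_{J_l},
$$

where $\iota_j$ is the mutual information between $G_j$ and $\Pi$ given $\mathbf Y$, under $Q$. The columns are independent under $Q$, so $\sum_j\iota_j$ is at most the entropy of $\Pi$, which is at most $stM$.

Apply the Cauchy–Schwarz inequality, first to the change of measure and then to the sum over $l$ and the average over $J$:

$$
E_J\,\mathrm{TV}_J\le p^{\alpha/4}E_J\sum_l\sqrt{2\iota_{J_l}}\le p^{\alpha/4}\sqrt{\frac{2s^2tM}{L}}\le Cp^{-\alpha/4}.
$$

The average success probability is at most $s/L+Cp^{-\alpha/4}$. This proves (a) and (b).

*Step 4: Queries.* Let $\Lambda_J$ be the likelihood ratio of $P_J$ to $Q$ for one individual. The inner product $E_Q\{(\Lambda_J-1)(\Lambda_{J'}-1)\}$ is zero if $J$ and $J'$ share no locus. If they share exactly one, conditioning on that locus and $Y$ shows that it equals the divergence in (C.1), which is at most $\tau^2/2$.

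In all cases the inner product is at most $2q$. Indeed, $|f|\le2q\sigma$, and with $\varphi_\sigma$ the error density,

$$
E_Q\Lambda_J^2=\int\frac{E\varphi_\sigma(y-f)^2}{E\varphi_\sigma(y-f)}\,dy\le\int\max_g\varphi_\sigma\{y-f(g)\}\,dy\le1+2q .
$$

Fix a query $\psi$. Suppose that the set $\mathcal A=\{J:E_{P_J}\psi-E_Q\psi>\tau\}$ has probability $a>0$. A random $J'$ shares two or more loci with a given $J$ with probability at most $(s/L)^2$. By the Cauchy–Schwarz inequality,

$$
\tau^2\le E_Q\big[\{E_J(\Lambda_J-1\mid J\in\mathcal A)\}^2\big]\le\frac{\tau^2}{2}+\frac{2q(s/L)^2}{a}.
$$

Thus $a\le Cnq^5/p^2$, and the same bound applies to $-\psi$.

Run the procedure with the answers $E_Q\psi$. Its queries and output then do not depend on $J$. These answers are all admissible except on a set of $J$ of probability at most $CNnq^5/p^2=o(1)$. On that set, use the exact answers. Step 1 now gives (c). ∎

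## Appendix D. Proofs of Theorems 3 and 4

**Proof of Theorem 3.** Let $\mathcal C$ be a set of $2\nu$ loci meeting every interacting pair. Put $F=\eta_{HH}-\hat\eta_{HH}$ and $B=\eta_{HH^c}$, so that $B$ has rank at most $r$. The matrix $\eta_{HH}$ has at most $4\nu|H|$ nonzero entries, and $|H|\le C/\tau$. By (A.5) and (B.2),

$$
\|F\|_F^2\le C\nu\tau,\qquad \|\eta_{H^cH^c}\|_F^2\le C\nu\tau . \tag{D.1}
$$

*The residual.* Condition on $\mathcal D_0$ and $\mathcal D_1$. Write $g_h-\hat\mu_h=x_h+e_h$, where $|e_h|\le C\tau$. Then, with sums over hubs,

$$
Y-Y'=\sum_{h<k}\hat\eta_{hk}(x_hx_k-\Sigma_{hk})+x_H^T\hat\eta_{HH}e+\sum_{h<k}\hat\eta_{hk}(\Sigma_{hk}-\hat\Sigma_{hk}+e_he_k).
$$

We have $\|\hat\eta_{HH}\|_F\le C$ and $\tau|H|\le C$. Lemma 4 and the Cauchy–Schwarz inequality bound each term in $L^4$, so $\|Y'\|_4\le C$.

The response $Y'$ follows model (1), with a matrix $\eta'$ whose rows in $H$ are $(F,B)$. Lemma 1 and the product rule give

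$$
\tfrac12E(w_{hk}Y'^2)-E(w_hY')E(w_kY')=(\eta'\Sigma\eta')_{hk}+F_{hk}EY' .
$$

Put $\Gamma=(\eta'\Sigma\eta')_{HH}$. Since $|F_{hk}|\le3\lambda$, (A.2) and (A.3) show that every entry of $\hat\Gamma-\Gamma$ is at most $\lambda'$ in absolute value, for large $C_1$. Moreover,

$$
c(FF^T+BB^T)\preceq\Gamma\preceq C(FF^T+BB^T). \tag{D.2}
$$

*The set $K$.* The rows of $B$ outside $\mathcal C$ are supported on $\mathcal C\setminus H$. By (A.1), (A.4), (D.1), and (D.2),

$$
\sum_{h\in H\setminus\mathcal C}\Gamma_{hh}\le C\|F\|_F^2+C\sum_{j\in\mathcal C\setminus H}\|\eta_j\|^2\le C\nu\tau .
$$

We have $\Gamma_{hh}>\lambda'$ on $K$, and $\Gamma_{hh}\le3\lambda'$ on $H\setminus K$. Treating the $2\nu$ loci of $\mathcal C$ separately, we obtain

$$
|K|\le C\nu,\qquad \sum_{h\in H\setminus K}\|B_h\|^2\le C\nu\tau . \tag{D.3}
$$

*The subspace.* Write $B_K=\eta_{KH^c}$ and $\mathsf P=VV^T$. Let $\mathsf P_0$ be an orthogonal projection of the same rank whose range contains the columns of $B_K$. The projection $\mathsf P$ maximizes $\operatorname{tr}(\mathsf P\hat\Gamma_{KK})$ among projections of its rank. Together with (D.2), this gives

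$$
\begin{aligned}
c\|B_K-\mathsf PB_K\|_F^2
&\le\operatorname{tr}(\Gamma_{KK}-\mathsf P\Gamma_{KK})\\
&\le\operatorname{tr}(\Gamma_{KK}-\mathsf P_0\Gamma_{KK})+\langle\mathsf P_0-\mathsf P,\Gamma_{KK}-\hat\Gamma_{KK}\rangle\\
&\le C\|F\|_F^2+\sqrt{2r}\,|K|\lambda'\le C\sqrt r\,\nu\tau .
\end{aligned}\tag{D.4}
$$

*The second scan.* Condition also on $\mathcal D_2$. For a column $v$ of $V$, put $z=\sum_hv_hw_h$ and $\hat z=\sum_hv_h\hat w_h$. Since $Ez=0$, Lemma 4 and (A.2) give

$$
\|z\|_4\le C,\qquad \|\hat z-E\hat z-z\|_4\le C\tau,\qquad |E\hat z|\le C\tau\sqrt{|H|}\le C .
$$

By Lemma 1, $\sum_hv_hw_{hj}=zw_j+c_j$ and $\sum_hv_h\hat w_{hj}=\hat z\hat w_j+\hat c_j$. The corrections involve only $h=j\pm1$, so $|c_j|\le C$ and $|\hat c_j-c_j|\le C\tau$. All three functions averaged in (E3) thus have bounded second moments. By (A.3),

$$
\tilde A_{vj}=E[Y\{(\hat z-E\hat z)\hat w_j+\hat c_j\}]+O(\tau)=E\{Y(zw_j+c_j)\}+O(\tau).
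$$

By (4), the last expectation is $(V^TB_K)_{vj}$. The matrix $V^TB_K$ has at most $rs$ nonzero entries. For large $C_1$, (A.5) with $\lambda'$ gives $\|V\hat A-\mathsf PB_K\|_F^2\le Crs\tau^2$. Combining this with (D.1), (D.3), and (D.4) proves (7).

The scans take $O(rnp)$ operations, and the work on the hubs takes $O(n|H|^2+|H|^3)=O(n^2)$. ∎

**Proof of Theorem 4.** Call $T$ *active* if $|T|\ge2$ and $\beta_T\ne0$. We first find a set $\mathcal C$ of at most $C\sqrt{qr}$ loci that contains all but at most one locus of each active set.

Fix an order $e$. Among pairs contained in active sets of size $e$, take a maximum disjoint family $(h_l,j_l)$, $l\le\nu_e$. For each pair, choose an active set $T_l$ of size $e$ containing it. Color the loci independently and uniformly with $e$ colors. Call $l$ *good* if $T_l$ receives every color, with $h_l$ colored 1 and $j_l$ colored 2. This has probability at least $e^{-e}$, so some coloring has at least $e^{-e}\nu_e$ good indices.

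For that coloring, with classes $\mathcal V_1,\dots,\mathcal V_e$, define

$$
B_{hj}(y)=\sum_{k_3\in\mathcal V_3,\dots,k_e\in\mathcal V_e}\beta_{\{h,j,k_3,\dots,k_e\}}\,y_{k_3}\cdots y_{k_e},\qquad h\in\mathcal V_1,\ j\in\mathcal V_2 .
$$

Its columns are linear combinations of columns of the unfolding in (C3), restricted to $\mathcal V_1$, so its rank is at most $r$. Each active set contributes to at most one entry, so at most $q$ entries are nonzero. For each good $l$, $B_{h_lj_l}(y)$ is a nonzero polynomial, and some $y$ makes all of these nonzero. Lemma 2 gives $\nu_e\le e^e\sqrt{qr}$.

Let $\mathcal C$ consist of the loci in the chosen pairs, over all $e\le d$. By maximality, no active set has two loci outside $\mathcal C$.

If $|T|\ge2$ and $\theta_T\ne0$, then $T$ lies in an active set. There are at most $2^dq$ such sets $T$. If one of them is not examined, it has two loci outside $H$, and so contains a locus of $\mathcal C\setminus H$. Lemma 1(ii), applied to $\partial_jf$, gives $\sum_{T\ni j}\theta_T^2\le CI_j$. By (A.4) and (A.5),

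$$
\sum_{|T|\ge2}(\hat\theta_T-\theta_T)^2\le C\sum_{j\in\mathcal C\setminus H}I_j+9\cdot2^dq\lambda^2\le C(\sqrt{qr}\,\tau+q\tau^2).
$$

By (A.5), the error is also at most $\sum_T\theta_T^2\le C$, and no set with $\theta_T=0$ is reported. These two bounds give the stated rate.

Finally, Lemma 1(ii), applied to $E(Y^2\mid g)$, gives $\sum_jI_j^2\le C$. Hence $|H|\le C/\tau^2=O(n)$. The second scan examines $O(n^{d-1}p)$ sets at cost $O(n)$ each, and reports at most $C/\tau^2$ of them. The stored columns and estimates occupy $O(n^2)$ bits. ∎
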